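# Capacity of spike timing based classifiers with dense and sparse inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random spike patterns a Tempotron with $N$ synapses can classify when the stimulus duration $K$, in units of the neural time scale, grows with $N$. The predicted capacity per synapse, $\ln\ln K/(2\ln2)$, is proved for $N^\delta\le K\le N/\ln^{20}N$, with the output read after an arbitrarily short settling time. For longer stimuli the capacity was expected to fall. We prove that it doubles instead: it is asymptotic to $\ln\ln N/\ln 2$ for every $K\ge N$. The gain comes from inhibitory weights that act as adjustable veto durations.

A Perceptron with $N$ synapses classifies about $2N$ random static patterns [1,2]. A neuron that reads spike times has a further resource, the duration of the stimulus. The basic model of such a neuron is the Tempotron of Gütig and Sompolinsky [3], with potential

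$$U(t)=\sum_{i=1}^N w_ix_i(t),\qquad x_i(t)=\sum_{t_i<t}u(t-t_i),\qquad u(t)=e^{-t}-e^{-rt}.\tag{1}$$

Time is measured in membrane time constants, and $r=\tau_m/\tau_s>1$. For patterns of duration $T$, put $K=T/\sqrt{\tau_s\tau_m}=T\sqrt r$. Using extreme value theory and replicas, Rubin, Monasson and Sompolinsky [4] predicted the capacity per synapse

$$\alpha_c\simeq\frac{\ln\ln K}{2\ln2}\qquad(N\gg K\gg1).\tag{2}$$

They also expected the capacity to decline once $K$ is of order $N$, because an integration window then contains few spikes. Related work treats discrete synapses by replicas [5], and the VC dimension of neurons with an adjustable time constant [6] or adjustable delays [7]. Recent rigorous results on non-convex perceptrons [8] concern one Gaussian field per pattern at fixed load. None of these works determines the capacity for $K\ge N$.

In this Letter we let $K$ grow with $N$, prove (2) almost up to $K=N$, and find the law that replaces it. In each pattern the afferents are independent Poisson processes of rate $1/T$ on $[0,T]$. The labels are independent fair signs. The neuron fires if $\max_{T_0\le t\le T}U(t)>\theta$, where $T_0\ge0$ is a fixed settling time, and it must fire exactly on the patterns labelled $+1$. The weights and threshold are arbitrary real numbers. Given an infinite sequence of patterns, $\alpha_cN$ is the largest $P$ for which the first $P$ can be classified without error.

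**Theorem.** *Fix a rational $r>1$, $T_0\ge0$ and $\delta>0$. The following hold with probability tending to one as $N\to\infty$.*

*(a) For any $K=K(N)\ge N$,*

$$\alpha_c=\frac{\ln\ln N}{\ln2}+O(\ln\ln\ln N),\tag{3}$$

*where the implied constant does not depend on $K$.*

*(b) For $N^\delta\le K\le N/\ln^{20}N$ and $T_0>0$,*

$$\alpha_c=(1+o(1))\frac{\ln\ln K}{2\ln2}.\tag{4}$$

*The lower bound in (4) also holds for $T_0=0$.*

Thus, for $K=N^\gamma$, the coefficient of $\log_2\ln N$ jumps from $1/2$ to $1$ at $\gamma=1$. It never comes down again, however long the stimulus. The condition $T_0>0$ in (b) excludes the initial transient, which the stationary analysis of [4] also neglects. Rationality of $r$ is used only in the upper bounds; the standard value is $r=4$.

The mechanism behind (3) is the exponential tail of the kernel. An inhibitory spike of weight $-e^{b}$ cancels any unit excitatory spike that arrives in the next $b$ time units. A weight therefore acts as a time parameter, somewhat like the delays of [7]. An excitatory spike escapes all vetoes with probability $\exp(-\sum_ib_i/T)$. We can afford to make this a negative power of $N$, so each $b_i$ can range over about $\ln N$ mean interspike intervals. Changing the $b_i$ by a few such intervals already changes which spikes escape. Each synapse then has about $\ln N$ useful values, compared with the $\sqrt{\ln K}$ behind (2).

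We now give the proof. Write $\ell=\ln N$, $\rho=N/T$ and $P=\alpha N$. By monotonicity it suffices to consider $1\le\alpha\le2\log_2\ell$. Positive constants $c,C$ may depend on $r,T_0,\delta$, and "whp" means with probability tending to one. Immaterial integer parts are omitted. A pattern is *ordinary* if it has at most $3N$ spikes, which fails with probability at most $e^{-cN}$.

Both lower bounds follow from one criterion. Divide $[0,T]$ into $m\le N$ equal cells. Let $M_j(w)$ be the maximum, over the times $t\ge T_0$ in cell $j$, of the potential generated by the spikes of cells $j-1$ and $j$ alone. Put

$$M=\max_jM_j,\qquad \eta=N^{-2},\qquad O_j(w)=\{M_j(w)>\theta-\eta\}.$$

Say that $w$ *passes* a pattern if $M(w)>\theta+\eta$ for label $+1$, or $M(w)\le\theta-\eta$ for label $-1$. In our constructions the neglected spikes change the potential of an ordinary pattern by less than $\eta$, so passing implies correct classification. The next lemma combines a second moment bound with the method of adding one constraint at a time, known from the binary Perceptron [9].

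**Lemma 1.** *Let the patterns be independent, possibly with different laws, and let the spikes in different cells be independent. Let $\mathcal C$ be a finite set of weight vectors, and fix $k\ge2$. Suppose that a fraction at most $Q^{-N}$ of the ordered pairs in $\mathcal C$ are declared near, and a fraction at most $e^{-cN}$ exceptional. Assume that, uniformly over the pattern laws and the vectors in $\mathcal C$:*

*(i) $\Pr(M(w)>\theta\pm\eta)=\frac12+O(1/\ell)$ and $\Pr(O_j(w))\le N^{-c}$;*

*(ii) $\sum_{|i-j|\le1}\Pr(O_i(w)\cap O_j(w'))\le1/\ell$ unless $w,w'$ are near;*

*(iii) $\Pr(\bigcap_{a\le k}O_j(w^a))\le N^{-4}$ if $w^1,\dots,w^k$ contain no exceptional pair.*

*If $\alpha\le\log_2Q-1$, then whp some $w\in\mathcal C$ passes all $P$ patterns.*

*Proof.* The events $O_j(w)$ with $j$ of one parity are independent, so (i) gives $\sum_j\Pr(O_j(w))\le C$.

Take a pair that is not near. Discard every $\lceil\ell\rceil$-th index $j$, choosing the offset so that the discarded events have total probability $O(1/\ell)$. The remaining runs of indices are independent. Let $a,a'$ be the probabilities that $w,w'$ have an event in a given run, and $a''$ the probability that both do. Then neither does with probability at most $(1-a)(1-a')+a''$. By (i) and (ii), the sum of $a''$ over the runs is at most $1/\ell+C\ell N^{-c}$.

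Multiplying over the runs, $M(w)$ and $M(w')$ are both at most $\theta-\eta$ with probability at most $1/4+C/\ell$. By (i), the same bound holds for both being larger. So the pair passes a pattern with probability at most $1/4+C/\ell$. Any pair passes with probability at most $1/2$.

Let $V_t$ be the set of vectors that pass the first $t\le P$ patterns. Its expected number of exceptional pairs is at most

$$|\mathcal C|^2\left[Q^{-N}2^{-t}+e^{-cN}(1/4+C/\ell)^t\right]\le|\mathcal C|^24^{-t}e^{-2c'N}.$$

Hence whp this number is at most $|\mathcal C|^24^{-t}e^{-c'N}$ for every $t$.

Suppose that this bound holds at step $t$, together with $|V_t|\ge|\mathcal C|(1/2-C/\ell)^t$. Since $P/\ell=o(N)$, the fraction of exceptional pairs in $V_t$ is exponentially small. Fix the next label. Let $f$ be the fraction of $V_t$ that passes the next pattern, and $f_j$ the fraction for which $O_j$ occurs. Then

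$$Ef=\tfrac12+O(1/\ell),\qquad\sum_jEf_j\le C,\qquad Ef_j^k\le2N^{-4}.$$

Let a superscript $(j)$ denote independent resampling of cell $j$. We have

$$|f-f^{(j)}|\le g_j:=f_j+f_{j+1}+f_j^{(j)}+f_{j+1}^{(j)}.$$

The moment form of the Efron–Stein inequality [10] states that $E|f-Ef|^{2q}\le C_qE\big(\sum_j(f-f^{(j)})^2\big)^q$. Together with Hölder's inequality, it gives

$$E|f-Ef|^{2k-2}\le CE\Big[\Big(\sum_jg_j\Big)^{k-2}\sum_ig_i^k\Big]\le C\sum_iEg_i^k\le CN^{-3}.$$

For the middle step, note that $g_j\le4$ and that the sum over $|j-i|>2$ is independent of $g_i$. That sum has bounded moments, because it splits into three sums of independent bounded variables with bounded total mean.

Thus $f\ge1/2-C/\ell$ except with probability $C\ell^{2k}N^{-3}$. A union bound over the $P$ steps completes the induction. ∎

Our sets $\mathcal C$ will consist of the arrangements of a fixed list. If $n$ numbers are spaced at least $c/n$ apart and $\Delta\ge1/n$, then a random arrangement $\beta'$ and a fixed one $\beta$ satisfy

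$$\Pr(\|\beta-\beta'\|_1\le n\Delta)\le(C\Delta)^n.\tag{5}$$

For entries sampled independently from the list, this follows from $Ee^{-|\beta_i-\beta_i'|/\Delta}\le C\Delta$. Conditioning on an arrangement costs a factor $n^n/n!\le e^n$.

We first prove the lower bound in (a), where $\rho\le\sqrt r$. Set aside $n_G=N/\ln\ell$ *guard* afferents and as many *candidate* afferents. The other $n$ are *coding* afferents. Guards and coding afferents have weights $-\ell e^{b_i}$. Each guard has $b_i=L:=40\ell/\rho$.

Coding afferents have $b_i=\beta_i\ell/\rho$. With $k=400$, the vector $\beta$ ranges over the arrangements of $n/k$ equally spaced *long* values in $[20,40]$ and $n-n/k$ equally spaced values in $[0,1/10]$. The number $\bar b=T^{-1}\sum_ib_i$, guards included, is the same for all arrangements. For large $N$ it lies between $0.12\ell$ and $0.13\ell$. Finally, $n_E\le N^{1/4}$ of the candidates, called *probes*, get weight $1$. The other candidates get weight $0$.

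The probes must not spike before inhibition begins. Let $s_\mu$ be the time of the first guard spike in pattern $\mu$. Whp $\max_\mu s_\mu\le\ell^2/\rho$ and $\sum_\mu s_\mu\le2PT/n_G$. Given these times, each candidate independently stays silent before $s_\mu$ in every pattern with probability at least $e^{-2P/n_G}=N^{-o(1)}$. So whp we can choose all probes among such candidates.

Condition on the $s_\mu$ and on this choice. The patterns and their cells remain independent, and after $s_\mu$ all spike trains are unconditioned Poisson processes. Take cells of length between $L+20\ell$ and twice that. Take $\theta\in[u_*/4,u_*/2]$, where $u_*=u(t_*)$ is the maximum of $u$.

Say that an inhibitory spike at time $s$ *covers* $[s,s+b_i]$. Since $e^tu(t)$ is nondecreasing, every covered $s'$ satisfies

$$u(t-s')\le e^{b_i}u(t-s)\qquad\text{for all }t\ge s'.$$

Except with probability $N^{-10}$, three given consecutive cells contain at most $\ell$ probe spikes. In that case $O_j(w)$ requires an uncovered probe spike in cell $j-1$ or $j$. Indeed, probe spikes in the first $L$ time units of cell $j-1$ contribute at most $\ell N^{-20}$, and all later covered ones are cancelled.

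An uncovered probe spike must come after $s_\mu+L$. Given such times $t_a$, the probability that each $t_a$ is uncovered under its own vector $w^a$ is

$$\exp\Big(-\frac1T\sum_i\Big|\bigcup_a[t_a-b_i^a,t_a]\Big|\Big).$$

The number of probe spikes in three cells has $k$-th moment at most $Cn_E/m$. Therefore, for at most $k$ vectors and indices $j_a$ differing by at most one,

$$\Pr\Big(\bigcap_aO_{j_a}(w^a)\Big)\le\frac{Cn_E}m\exp\Big(-\frac1T\sum_i\max_ab_i^a\Big)+N^{-10}.\tag{6}$$

Conversely, let $j\ge\ell$, so that the law of $M_j$ does not depend on $s_\mu$. Consider a probe spike at time $s$, with $s$ and $s+t_*$ in cell $j$. With probability at least $\ell^{-C}e^{-\bar b}$, no inhibitory afferent $i$ spikes in $[s-b_i-2\ln\ell,\,s+t_*]$. The remaining inhibition at time $s+t_*$ has mean at most $\rho/\ell$. Hence

$$\Pr(M_j>\theta)\ge\ell^{-C}n_Ee^{-\bar b}/m.\tag{7}$$

It remains to tune $\theta$ and $n_E$. Let $M'=\max_{j\ge\ell}M_j$. For each $n_E$, the thresholds with $\Pr(|M'-\theta|\le\eta)>1/\ell$ have Lebesgue measure at most $2\eta\ell$. Fix a threshold that avoids these sets for every $n_E\le N^{1/4}$.

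Take the least $n_E$ with $\Pr(M'>\theta)\ge1/2$. By (6), (7) and the independence of alternate cells,

$$ce^{\bar b}\le n_E\le\ell^Ce^{\bar b}.$$

Removing one probe changes the Poisson law of the pooled probe spikes by $O(n_E^{-1/2})$ in total variation. The cells $j<\ell$ contribute probability at most $\ell^C/N$, by (6). This proves (i).

Call a pair near if $\|b-b'\|_1\le T\ln^2\ell$. Since $T^{-1}\sum_i\max(b_i,b_i')=\bar b+\|b-b'\|_1/(2T)$, condition (ii) follows from (6). By (5) we may take $Q=(c\ell/\ln^2\ell)^{n/N}$.

Call a pair exceptional if more than $2n/k^2$ afferents are long in both. The hypergeometric tail bound shows that such pairs have fraction at most $e^{-cN}$. For $k$ vectors with no exceptional pair, Cauchy–Schwarz shows that at least $n/3$ afferents are long in one of them or more. The exponential in (6) is then at most $N^{-6}$, which proves (iii). Lemma 1 gives $\alpha_c\ge\log_2\ell-O(\ln\ln\ell)$, the lower bound in (3).

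For dense inputs we need a crude anticoncentration bound. Fix $h>0$ with $u'\ge c$ on $[0,2h]$, and with $h\le T_0$ if $T_0>0$. Suppose that $n$ afferents have $|w_i|\ge W>0$. Then any interval $I\subset[a,a+h]$ of observation times, with $a\ge h$, satisfies

$$\Pr\big(|\max_IU-\theta|\le\Delta\big)\le C\Delta/W+e^{-nh/T}.\tag{8}$$

The last term is the probability that these afferents are silent in $[a-h,a]$. Otherwise, pick one of their spikes there at random and condition on everything except its time. That time is uniform, and $\max_IU$ is monotone in it with slope at least $cW$ in absolute value.

We can now prove the lower bound in (b). Let $\mathcal C$ consist of the arrangements of $N$ equally spaced weights, symmetric about zero and scaled so that $|w|^2\int u^2=T$. Then $|w_i|\le C/\sqrt\rho$. Take cells of length between $\ell^2$ and $2\ell^2$. The truncated potentials have mean zero and variance at most one.

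Consider $p\le k$ vectors whose normalized overlaps are at most $q$, where $q\ge0$. The sum $Y$ of their truncated potentials, at any $p$ times, has variance at most $p+p(p-1)q$. The exponential formula for Poisson sums gives

$$\ln Ee^{\lambda Y}=\tfrac12\lambda^2\operatorname{Var}Y+O(|\lambda|^3/\sqrt\rho),\qquad|\lambda|\le C\sqrt\ell.$$

The same formula bounds the $\ell$-th moment of $|U'(t)|$ by $(C\ell)^\ell$. By Minkowski's inequality, the $L^2$ norm of $U'$ on a cell exceeds $\ell^3$ with probability at most $(C/\ell)^\ell$. Otherwise a grid of mesh $\ell^{-8}$ finds the maximum to within $1/\ell$. Chernoff's bound and a union over grid points give, for $1\le x\le2\sqrt\ell$,

$$\Pr\big(M_{j_a}(w^a)>x\text{ for all }a\le p\big)\le\ell^C\exp\Big(-\frac{px^2}{2+2(p-1)q}\Big)+N^{-10}.\tag{9}$$

In the same range of $x$, exponential tilting and the Berry–Esseen theorem, applied at a single time, give $\Pr(M_j>x)\ge ce^{-x^2/2}/x$ for $j\ge2$.

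Let $\theta$ be a median of $M$. These two bounds and the independence of alternate cells show that $\theta\le2\sqrt\ell$ and $e^{-\theta^2/2}\le\ell^C/T$. Now (9) gives $\Pr(O_j)\le\ell^C/T$. Applying (8) outside the first cell, with $W=c/\sqrt\rho$ and $n=N/3$, completes (i).

Call a pair near if its overlap exceeds $1-\ln^2\ell/\ell$. Then (5) gives $Q=c\sqrt\ell/\ln\ell$, and (9) bounds the sum in (ii) by $\ell^Ce^{-c\ln^2\ell}$. Set $k=\lceil10/\delta\rceil$, and call a pair exceptional if its overlap exceeds $1/k$. Such pairs have fraction at most $e^{-cN}$, by Azuma's inequality for random permutations. Finally, (9) bounds the probability in (iii) by $\ell^CT^{-k/2}+N^{-10}$. Lemma 1 gives $\alpha_c\ge\frac12\log_2\ell-O(\ln\ln\ell)$. Since $\ln\ln K=\ln\ell+O(1)$, this is the lower bound in (4).

The upper bounds must allow weights of wildly different sizes. We first show that a small number of real parameters can be treated exactly. We allow an extra term $v\int_0^tu$ in the potential.

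**Lemma 2.** *If $(w,v,\theta)$ ranges over a linear space of dimension $d$, then at most $N^{Cd}$ output vectors occur on $P$ ordinary patterns.*

*Fix three such spaces. Consider a class of events, each saying that three neurons, one from each space, do not all agree. Suppose that each event has probability at most $\pi$, and let $Z$ be the largest number of the $P$ patterns lying in one event. Then for $\lambda\ge0$,*

$$Ee^{\lambda Z}\le\exp\big[(e^\lambda-1)\big(P\pi+C\sqrt{Pd\ell}\big)\big].\tag{10}$$

*Proof.* Between consecutive spikes, $U-\theta=Ay-By^r+G$, where $y=e^{-t}$ and $A,B,G$ are linear in the parameters. The values and derivatives at the endpoints are linear forms, and their signs determine whether there is an interior maximum. Such a maximum requires $A,B>0$. It is positive exactly when $G\ge0$ or $c_rA^r>B|G|^{r-1}$, for a constant $c_r$.

As $r$ is rational, the outputs are determined by the signs of $O(NP)$ polynomials of bounded degree. By Warren's theorem [11], $s$ such polynomials in $d$ variables have at most $(Cs)^d$ sign patterns. This proves the first claim, and symmetrization then gives $EZ\le P\pi+C\sqrt{Pd\ell}$. A supremum of sums of independent $[0,1]$-valued variables is self-bounding, so it satisfies $\ln Ee^{\lambda Z}\le(e^\lambda-1)EZ$ [12]. ∎

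For sparse inputs, the essential fact is that a decision to fire rests on only $O(\ell)$ spikes, whatever the weights.

**Lemma 3.** *Let $K\ge N$, and fix any $w$, $\theta$ and $\epsilon\in(0,1)$. Delete each excitatory spike with probability at most $\epsilon$, and give each inhibitory afferent additional independent spikes at rate $\epsilon/T$. The probability that the neuron fires before this change but not after it is at most $C\epsilon\ell+C/N$.*

*Proof.* Choose $t_0$ so that $-u\le u'\le-u/2$ and $u(t)\ge e^{-t}/2$ on $[t_0-1,\infty)$. Ignore afferents of weight zero. A spike of afferent $i$ at time $s$ has *size* $|w_i|u(t-s)$ at time $t$. It is *old* if $t-s\ge t_0$, and *young* if $0\le t-s<t_0$. Let $D(t)$ be the largest size of an old spike, or zero if there is none.

Call a firing pattern *robust* if $U(t)-\theta>N^{-3}D(t)$ for some $t\in[T_0,T]$, and *fragile* otherwise. In a fragile pattern, $D(t)>0$ at every firing time. Call a spike that attains $D(t)$ at a firing time a *witness*.

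Move a witness by a distance $x\in[9N^{-3},1]$, later if it is excitatory and earlier if it is inhibitory. This raises $U(t)$ by at least $xD(t)/3$, and multiplies $D(t)$ by at most $e$. The pattern becomes robust. So, for a fixed afferent and fixed other spikes, no two positions at which an added spike is a witness have distance in $[9N^{-3},1]$. These positions have measure at most $9N^{-3}(T+1)$. By the Mecke formula for Poisson processes, fragile patterns have probability $O(N^{-2})$.

Give each spike the *expiry time* $\xi=s+\ln|w_i|$. The size of an old spike is between $e^{\xi-t}/2$ and $e^{\xi-t}$. The expiry times form a Poisson process of intensity at most $\rho$. Except with probability $O(1/N)$, the pattern is ordinary and has two further properties:

- Every interval of length $6\ell$ contains at most $C\ell$ spike times and at most $C\ell$ expiry times.
- Every region $\{s\le a,\ \xi>b\}$ with no spikes has mean spike count at most $C\ell$.

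The first follows from Poisson tail bounds for intervals that start at a point of the process. For the second, round $a$ down to a multiple of $T/N$, which changes the mean count by at most one. For each such $a$ the regions are nested, so one event per value of $a$ suffices.

Fix a robust pattern with these properties, and a time $t$ at which it fires robustly. Write $D=D(t)$. Call a spike *relevant* if it is young, or old with size above $N^{-5}D$. The relevant old spikes have expiry times in an interval of length $6\ell$. So a relevant spike is deleted with probability at most $C\epsilon\ell$.

The region of old spikes with $\xi>t+\ln(2D)$ is empty, and hence has mean count at most $C\ell$. The rest of the relevant region has mean count at most $\rho(t_0+6\ell)$. So a relevant spike is added with probability at most $C\epsilon\ell$.

Except with probability $e^{-cN}$, all other changes have total size at most $6N\cdot N^{-5}D$. This is too small to prevent firing. ∎

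To prove the upper bound in (a), set $\epsilon=1/(\ell\ln\ell)$. Rank the positive weights by decreasing magnitude, and do the same for the negative weights. Group the ranks into bins $(j_p,j_{p+1}]$, where

$$j_0=0,\qquad j_{p+1}=j_p+\max(1,\lfloor\epsilon j_p\rfloor).$$

There are $d=O(\ell/\epsilon)$ bins. An *assignment* records the sign and bin of each afferent.

Given the numbers of positive and negative weights, there are at most $\prod_b(N/n_b)^{n_b}$ assignments, where the $n_b$ are the class sizes. The two incomplete bins and the zero weights contribute at most $C^N$ to this product. A complete bin containing rank $j$ has size at least $\epsilon j/4$, and $\prod_{j\le n}(N/j)\le e^N$. Hence there are at most $(C/\epsilon)^N$ assignments in all.

Define $w^+$ and $w^-$ by replacing each weight by the largest and the smallest signed value in its bin. Since $u\ge0$, the output of $w$ lies between their outputs. For either sign and any $x>0$, consider the number of magnitudes above $x$. After rounding magnitudes up, this number is at most $1+\epsilon$ times its value after rounding them down.

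Now start from $w^+$, divide the excitatory rates by $1+\epsilon$, and multiply the inhibitory rates by $1+\epsilon$. Coupling the weights of the spikes by quantiles shows that the potential of $w^-$ stochastically dominates the resulting potential. By Lemma 3, the firing probabilities of $w^+$ and $w^-$ differ by at most $C\epsilon\ell$. Their outputs are ordered, so this also bounds the probability that they disagree.

Apply Lemma 2 to these disagreement events for a fixed assignment. On ordinary patterns the assignment realizes at most $N^{Cd}2^Z$ label vectors, and (10) gives $E2^Z\le e^{CN}$. The labels are independent of the patterns, so a solution exists with probability at most

$$2^{-P}(C/\epsilon)^NN^{Cd}e^{CN}+o(1).$$

This tends to zero for $\alpha\ge\log_2\ell+\log_2\ln\ell+C$, which proves (a).

For the upper bound in (b) we use Servedio's critical index [13]. Order all weights by decreasing magnitude. Put $\sigma_j^2=\sum_{i>j}w_i^2$ and $J=N/\ell^2$. Call $j\in[J/2,J]$ *critical* if $\sigma_j>0$ and $w_{j+1}^2\le\ell^4\sigma_j^2/N$. There are only $e^{o(N)}$ sets of at most $J$ afferents, and $N^{CJ}=e^{o(N)}$.

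Suppose first that there is no critical index, and let $W=|w_{J/2}|$. Then

$$\sigma_J^2\le(1-\ell^4/N)^{J/2}NW^2\le Ne^{-\ell^2/2}W^2.$$

On ordinary patterns the weights beyond rank $J$ change $U$ by at most $N^{-5}W$. So the output lies between the outputs of the $J$ largest weights with thresholds $\theta\pm N^{-5}W$. These coincide if $W=0$. Otherwise (8) shows that they disagree with probability $O(1/N)$. The preceding count bounds the probability of a solution of this kind by $2^{-P}e^{o(N)}+o(1)$.

Suppose next that $j$ is critical. Let $S$ be the set of the $j$ strongest afferents, and scale so that $\sigma_j=1$. Then

$$\sqrt T\,(U-\theta)=a\cdot X+z,\qquad X_i=\sqrt T\,(x_i-Ex_i).$$

Here $a$ is a unit vector supported outside $S$, with $\|a\|_\infty\le\ell^2/\sqrt N$. The function $z$ is a linear combination of the inputs in $S$, the function $\int_0^tu$ and a constant.

Use a time grid of mesh $N^{-5}$. By Chernoff's bound, whp $x_i\le\ell^2$ and $\sum_ix_i\le C\rho$ at every grid point of every pattern. Then $\sum_iX_i^2\le CN\ell^2$ at these points.

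Round the coordinates of $a$, independently and without bias, to multiples of $\ell^{-4}/\sqrt N$. By Hoeffding's inequality, some rounding changes $a\cdot X$ by at most $\ell^{-2}$ at all these points. Between grid points, $a\cdot X$ varies by $O(1/N)$ on ordinary patterns. After normalizing, the output lies between the outputs of

$$a'\cdot X+z\pm2\ell^{-2}.$$

Here $z$ has been rescaled, and $a'$ belongs to a deterministic set $\mathcal F_S$ of at most $(C\ell^4)^N$ unit vectors with $\|a'\|_\infty\le2\ell^2/\sqrt N$.

Fix $\varepsilon\in(0,1/2)$. Take a maximal $\ell^{-1/2-\varepsilon}$-separated subset of $\mathcal F_S$. It has at most $(3\ell^{1/2+\varepsilon})^N$ points. Let $\hat a$ be its closest point to $a'$. We claim that, for any fixed coefficients of $z$,

$$\Pr\big(\text{the outputs of }a'\cdot X+z\pm2\ell^{-2}\text{ and }\hat a\cdot X+z\text{ are not all equal}\big)\le C\ell^{-\varepsilon}.\tag{11}$$

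Condition on the inputs in $S$, and replace $z$ by its maximum on each grid interval. Up to threshold shifts of $O(1/N)$, the events of not firing become rectangles in the grid values of $a'\cdot X$ and $\hat a\cdot X$. So do their intersections.

We apply the central limit theorem for rectangles [14]. It concerns independent centered vectors $Y_1,\dots,Y_N\in\mathbb R^p$ with $Ee^{|Y_{ij}|/B}\le2$. In each coordinate, the average variance must be at least $c$, and the average third and fourth absolute moments at most $B$ and $B^2$. The rectangle probabilities of $N^{-1/2}\sum_iY_i$ are then within $C(B^2\ln^7(pN)/N)^{1/6}$ of those of the Gaussian vector with the same covariance.

Here we may take $B=C\ell^2\sqrt T$ and $p\le N^7$. The variance condition holds because $T_0>0$. The error is $C(\ell^{11}/\rho)^{1/6}=O(1/\ell)$.

In the Gaussian model, not firing is an intersection of at most $p$ half-spaces. Nazarov's surface area bound has two consequences for such a set [14,15]. Moving all its faces by $\Delta$ changes its measure by at most $C\Delta\sqrt{\ln p}$. It separates two standard Gaussian vectors of correlation $\cos\varphi$ with probability at most $C\varphi\sqrt{\ln p}$. Taking $\Delta=C\ell^{-2}$ and $\varphi\le C\ell^{-1/2-\varepsilon}$ proves (11).

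For fixed $S$ and $a'$, apply (10) to the events in (11), with $d\le J+3$ and $e^\lambda=\ell^{\varepsilon/2}$. It gives

$$\Pr(Z\ge10N/\varepsilon)\le e^N\ell^{-5N}.$$

So whp $Z<10N/\varepsilon$ for all $S$ and $a'$ simultaneously. Every output vector of a neuron with a critical index is then within Hamming distance $10N/\varepsilon$ of the output vector of some $\hat a\cdot X+z$. The number of such vectors is at most

$$e^{o(N)}\,(3\ell^{1/2+\varepsilon})^N\sum_{i\le10N/\varepsilon}\binom Pi\le\ell^{(1/2+\varepsilon+o(1))N}.$$

This is $o(2^P)$ for $\alpha\ge(1/2+2\varepsilon)\log_2\ell$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

In conclusion, the capacity of the Tempotron obeys two laws, and the change between them occurs within a polylogarithmic factor of $K=N$. For dense inputs the potential is nearly Gaussian, and the prediction of [4] is correct. For sparse inputs the neuron can store information in the logarithms of its inhibitory weights, and the capacity doubles. Our construction uses weights up to $\ell N^{40/\rho}$, a polynomial range when $K$ is proportional to $N$. It gives no efficient learning rule, so it does not conflict with the decline seen in the learning simulations of [4]. We have not treated the crossover window, durations $K=N^{o(1)}$, the upper bound in (b) for $T_0=0$, or weights of restricted range.

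**References**

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[2] E. Gardner, J. Phys. A **21**, 257 (1988).

[3] R. Gütig and H. Sompolinsky, Nat. Neurosci. **9**, 420 (2006).

[4] R. Rubin, R. Monasson and H. Sompolinsky, Phys. Rev. Lett. **105**, 218102 (2010).

[5] C. Baldassi, A. Braunstein and R. Zecchina, arXiv:1309.0393.

[6] A. M. Zador and B. A. Pearlmutter, Neural Comput. **8**, 611 (1996).

[7] W. Maass and M. Schmitt, Inf. Comput. **153**, 26 (1999).

[8] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026); F. Camilli, P. Contucci, F. Gerace and E. Mingione, arXiv:2612.04281.

[9] M. Talagrand, Random Struct. Algorithms **15**, 436 (1999); C. Xu, Ann. Probab. **49**, 2399 (2021); S. Nakajima and N. Sun, Proc. SODA (2023).

[10] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Ann. Probab. **33**, 514 (2005), Theorem 2.

[11] H. E. Warren, Trans. Amer. Math. Soc. **133**, 167 (1968); R. Pollack and M.-F. Roy, Mathematika **40**, 35 (1993).

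[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013), Theorem 6.12.

[13] R. A. Servedio, Comput. Complexity **16**, 180 (2007).

[14] V. Chernozhukov, D. Chetverikov and K. Kato, Ann. Probab. **45**, 2309 (2017), Proposition 2.1 and Lemma A.1.

[15] A. R. Klivans, R. O'Donnell and R. A. Servedio, Proc. FOCS, 541 (2008).
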